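\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ti}{\mathcal{I}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\fn}[1]{\textnormal{\textsc{#1}}}

\begin{document}

\title{Learning weakly convex sets with a single invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weakly convex set need only contain the points between pairs of its
elements that are close to each other, so it may consist of several
separate blocks. Stadtl\"ander, Horv\'ath, and Wrobel showed that in a
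blockwise convex metric space, a generic merging algorithm efficiently
finds the largest weakly convex hull of the positive examples that avoids
the negative ones. We give a short, self-contained proof of their
theorem. Correctness follows from one elementary lemma and one loop
invariant, which treats all distance thresholds at once. The running time
follows by keeping one nearest-neighbor pointer per set. This also removes
the $m^2\log m$ term from the original bound, where $m$ is the number of
positive examples, and thereby answers a question of these authors. Two
definitions behind the original statement need small repairs, as we show
by counterexamples.

\medskip\noindent
\textbf{Keywords:} concept learning $\cdot$ consistent hypothesis finding
$\cdot$ weak convexity $\cdot$ agglomerative clustering
\end{abstract}

\section{Introduction}

In the \emph{consistent hypothesis finding} (CHF) problem, a learner
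receives positive examples $E^+$ and negative examples $E^-$ and must find
a hypothesis that contains the former and avoids the latter. For convex
hypotheses it is enough to test the convex hull of $E^+$. For
\emph{weakly convex} hypotheses, where convexity is imposed only on pairs
of points at distance at most a threshold $t$, there is a whole chain of
hulls $\rho_t(E^+)$, and one looks for its largest consistent member.

The main result of \citet[Theorem~13]{SHW} is that a domain-independent
algorithm solves this problem efficiently in every \emph{blockwise convex}
metric space. The algorithm starts from singletons, joins sets that are
close, and raises the threshold when nothing is left to join. Its original
analysis first develops a structure theory: a unique decomposition
theorem, the monotonicity of blocks in $t$, and a description of the
thresholds at which the hull can change. An induction on the order in
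which sets are generated then places each of them inside a block of the
true hull. The time bound uses a red-black tree of all pairs of sets,
cross-referenced with linked lists.

We show that this apparatus can be avoided. Call a set a \emph{$t$-piece}
if it is the hull $\rho_t(A)$ of some of the positive examples and is
connected by steps of length at most $t$. Our invariant is that
\begin{quote}
\emph{the sets held by the algorithm cover $E^+$ and are $t$-pieces for
every $t$ from the current threshold on.}
\end{quote}
A $t$-piece lies in $\rho_t(E^+)$ by definition, so there is no need to
locate it in a block. Conversely, for each $t$ below the next threshold,
the union of the pieces is weakly convex and so contains $\rho_t(E^+)$.
This identifies the hull on a whole range of thresholds in one step, and
no separate study of the critical thresholds is required. For the running
time, we note that a joined set is at least as close to any other set as
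its two parts were. A list with nearest-neighbor pointers can therefore
replace the search tree, and it gives a better bound.

The original proof uses two assertions that are not true in general: that
blockwise convexity passes from one threshold to all larger ones, and that
the distance between two blocks is attained. Each failure yields a
counterexample to the theorem as literally printed. We include the first
property in the definition, as the authors evidently intended. We do not
assume the second, and instead let the distance subroutine mark an
unattained infimum. Without the mark, our proof still covers every run on
which the original algorithm is defined. Neither repair changes anything
in the three applications of \citet{SHW}.

\medskip\noindent
\textbf{Outline} \ Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:prelim} recalls the definitions. We prove the lemma in
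Section~\ref{sec:pieces} and the theorem in Section~\ref{sec:algorithm},
which ends with the two counterexamples. Section~\ref{sec:conclusion}
concludes.

\section{Related Work}
\label{sec:related}

\citet{Ekin} solved the CHF problem for weakly convex Boolean functions.
The extension to metric spaces, the problem studied here, and
Algorithm~\ref{alg} are due to \citet{SHW}; our references follow the
numbering of their long version. We know of no other proof of their
theorem. Their later paper \citep{SHW25} has a different objective,
minimizing the number of blocks over all consistent weakly convex sets,
for which it gives an NP-hardness proof and a heuristic.
Lemma~\ref{lm} retains the elementary facts from the original analysis
that are really needed. Part~(i) is implicit in their Lemma~9. Part~(ii)
is a form of their Proposition~10, whose connectivity step is stated there
without proof. Part~(iii) contains the finite case of the easy direction
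of their Theorem~4. We prove all three from the definitions.

Computing a closure by merging nearby sets is familiar from the
\emph{rectangles process} of bootstrap percolation
(\citealp{AL,Holroyd}; see also \citealp[Section~2.4]{HT}). Our pieces
correspond to the internally spanned rectangles of that process, in which
the threshold is fixed.

Nearest-neighbor lists in agglomerative clustering go back to
\citet{Anderberg}; see also \citet{Muellner}. They give quadratic time for
single linkage because a nearest neighbor remains one after it is merged
\citep[Section~17.2]{MRS}. \citet{Gowda} use the same property for
Chamfer linkage. We borrow this technique and only observe that it applies
when the merged set is a hull rather than a union.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\M=(X,D)$ is a complete metric space, and $s,t,\tau$ denote
non-negative real numbers. The \emph{interval} between $x,y\in X$ is
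\[
  \ti(x,y)=\{z\in X: D(x,z)+D(z,y)=D(x,y)\}\enspace .
\]
A set $C\subseteq X$ is \emph{convex} if $\ti(x,y)\subseteq C$ for all
$x,y\in C$. It is \emph{$t$-convex} if it is closed and
$\ti(x,y)\subseteq C$ for all $x,y\in C$ with $D(x,y)\le t$. Intersections
of $t$-convex sets are $t$-convex, so every $A\subseteq X$ has a smallest
$t$-convex superset, its \emph{hull} $\rho_t(A)$. The hull is monotone in
$A$. It is also monotone in $t$, since an $s$-convex set is $t$-convex for
$t\le s$.

A \emph{$t$-chain} is a finite sequence of points in which consecutive
points have distance at most $t$. The \emph{$t$-blocks} of a set $C$ are
the classes of the equivalence relation ``joined by a $t$-chain in $C$'',
and $C$ is \emph{$t$-connected} if it has exactly one $t$-block. Two sets
$B,B'$ are \emph{$t$-close} if $D(x,y)\le t$ for some $x\in B$ and
$y\in B'$.

\begin{definition}
\label{def:blockwise}
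$\M$ is \emph{blockwise convex} for $\tau$ if, for all $t\ge\tau$ and all
finite $A\subseteq X$, the hull $\rho_t(A)$ is convex whenever it is
$t$-connected.
\end{definition}

\citet{SHW} state this condition for $t=\tau$, assert that it follows for
all $t\ge\tau$, and use it in the latter form. We compare the two forms in
Section~\ref{sec:examples}.

\section{Pieces of Weakly Convex Hulls}
\label{sec:pieces}

This section contains all the geometry we need. Fix a finite non-empty set
$E\subseteq X$.

\begin{definition}
A \emph{$t$-piece} of $E$ is a $t$-connected set of the form $\rho_t(A)$
with $A\subseteq E$.
\end{definition}

For example, $\{x\}$ is a $t$-piece for all $x\in E$ and all $t$. If
$B=\rho_t(A)$ is a $t$-piece, then $A\subseteq B\cap E\subseteq B$, and
hence
\begin{equation}
\label{eq:piece}
  B=\rho_t(B\cap E)\subseteq\rho_t(E)\enspace .
\end{equation}
The three parts of the lemma describe raising the threshold, joining two
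pieces, and having nothing left to join.

\begin{lemma}
\label{lm}
Let $\M$ be blockwise convex for $\tau$ and let $t\ge\tau$.
\begin{enumerate}[label=(\roman*)]
\item If $A\subseteq E$ and $\rho_t(A)$ is a $t$-piece, then for every
$s\ge t$ it equals $\rho_s(A)$ and is an $s$-piece.
\item If $B,B'$ are $t$-close $t$-pieces, then $\rho_t(E\cap(B\cup B'))$
is a $t$-piece containing $B\cup B'$.
\item If finitely many $t$-pieces cover $E$ and no two of them are
$t$-close, then they are exactly the $t$-blocks of $\rho_t(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $\rho_t(A)$ is closed and, by Definition~\ref{def:blockwise},
convex. Thus $\rho_s(A)\subseteq\rho_t(A)\subseteq\rho_s(A)$. It is
$s$-connected because $t$-chains are $s$-chains.

(ii) By (\ref{eq:piece}), $H=\rho_t(E\cap(B\cup B'))$ contains $B\cup B'$.
This union is $t$-connected, so it lies in one $t$-block $K$ of $H$. Let
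$z$ belong to the closure of $K$, or to $\ti(x,y)$ for some $x,y\in K$
with $D(x,y)\le t$. Then $z\in H$, and $z$ is within distance $t$ of a
point of $K$ (for $t=0$, note that $K$ is a singleton). Hence $z\in K$.
So $K$ is $t$-convex, and the minimality of $H$ gives $H=K$.

(iii) The union $U$ of the pieces is closed. Two points of $U$ at distance
at most $t$ lie in the same piece, which contains their interval. So $U$
is $t$-convex. Since $E\subseteq U\subseteq\rho_t(E)$ by
(\ref{eq:piece}), we get $U=\rho_t(E)$. Each piece is $t$-connected and no
$t$-chain in $U$ leaves it, so it is a $t$-block.
\end{proof}

\section{Analysis of the Generic CHF Algorithm}
\label{sec:algorithm}

We first recall the problem and the algorithm. A \emph{representation
scheme} for $\M$ and $\tau$ assigns distinct binary strings to the
distinct sets that occur as a $t$-connected hull $\rho_t(A)$ with
$t\ge\tau$ and $A$ finite. We identify such a set with its string. Let
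$\mu'(t,A)$ be the string of $\rho_t(A)$ if this hull is $t$-connected,
and the error symbol $\bot$ otherwise. An arbitrary hull of a finite set
is represented by
\[
  \mu(t,A)=\{\mu'(t,B\cap A): B\text{ is a $t$-block of }\rho_t(A)\}
  \enspace .
\]

\begin{problem}
\label{problem}
\emph{Given} $\M$, $\tau$, a representation scheme $\mu$, and disjoint
finite sets $E^+,E^-\subseteq X$ with $E^+\neq\emptyset$, call $t\ge\tau$
\emph{consistent} if $\rho_t(E^+)\cap E^-=\emptyset$. \emph{Return}
$\mu(t,E^+)$ for a consistent $t$ such that
$\rho_s(E^+)\subseteq\rho_t(E^+)$ for all consistent $s$, or ``\fn{No}''
if no threshold is consistent.
\end{problem}

Algorithm~\ref{alg} accesses $\M$ through four subroutines that operate on
strings. Their running times are at most $T_S,T_D,T_J,T_M\ge1$,
respectively, and comparing two distances takes constant time.
\begin{itemize}
\item $\fn{Singleton}(x)$ returns $\{x\}$.
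\item $\fn{Distance}(B,B')$ returns $d=\inf\{D(x,y):x\in B,\ y\in B'\}$.
\item $\fn{Join}(t,B,B')$ returns $\mu'(t,E^+\cap(B\cup B'))$.
\item $\fn{Membership}(e,B)$ decides whether $e\in B$.
\end{itemize}
If the infimum $d$ is not attained, \fn{Distance} returns it with a mark,
as $d^+$. We order marked values by $d<d^+<d'$ for all real $d'>d$, and
execute $\fn{Join}(d^+,B,B')$ as $\fn{Join}(d+1,B,B')$. Thus, for every
real $t$,
\begin{equation}
\label{eq:close}
  \fn{Distance}(B,B')\le t\iff B\text{ and }B'\text{ are $t$-close}
  \enspace .
\end{equation}
Marks never occur if hulls of finite sets are compact. The algorithm
without marks is treated in Remark~\ref{rem:unmarked}.

\begin{algorithm}[t]
\caption{\textsc{Intensional CHF} \citep{SHW}}
\label{alg}
\begin{algorithmic}[1]
\State $\cR_0\gets\{\fn{Singleton}(x):x\in E^+\}$, \ $i\gets0$
\While{$|\cR_i|>1$}
  \State $i\gets i+1$, \ $\cR\gets\cR_{i-1}$ \Comment{round $i$ begins}
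  \State $\theta_i\gets\max\{\tau,\min\{\fn{Distance}(B,B'):
         B,B'\in\cR_{i-1},\ B\ne B'\}\}$ \label{l:theta}
  \While{there are distinct $B,B'\in\cR$ with
         $\fn{Distance}(B,B')\le\theta_i$} \label{l:inner}
    \State replace $B$ and $B'$ in $\cR$ by $\fn{Join}(\theta_i,B,B')$
  \EndWhile
  \State $\cR_i\gets\cR$
  \If{$\fn{Membership}(e,B)$ for some $e\in E^-$ and
      $B\in\cR_i\setminus\cR_{i-1}$} \label{l:test}
    \State \Return ``\fn{No}'' if $i=1$ and $\theta_1=\tau$, and
           $\cR_{i-1}$ otherwise
  \EndIf
\EndWhile
\State \Return $\cR_i$
\end{algorithmic}
\end{algorithm}

We can now prove Theorem~13 of \citet{SHW}. The bound given there has an
additional term $m_\oplus^2\log m_\oplus$.

\begin{theorem}
\label{thm}
Let $\M$ be blockwise convex for $\tau\ge0$ and let $\mu$ be a
representation scheme for $\M$ and $\tau$. With $m_\oplus=|E^+|$ and
$m_\ominus=|E^-|$, Algorithm~\ref{alg} solves Problem~\ref{problem} in
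time
\[
  \bigo(m_\oplus T_S+m_\oplus^2T_D+m_\oplus T_J+m_\oplus m_\ominus T_M)
  \enspace .
\]
\end{theorem}

\begin{proof}
Put $\theta_0=\tau$. For every computed $\cR_i$, including the last,
define $\theta_{i+1}$ as in line~\ref{l:theta}, with
$\min\emptyset=\infty$. The exit condition of the inner loop gives
$\theta_0\le\theta_1<\theta_2<\cdots$. We regard the initialization as
round $0$, with $\cR=\cR_0$.

\smallskip
\emph{The invariant.} Throughout round $i$, the members of $\cR$ cover
$E^+$ and are $t$-pieces of $E^+$ for all real $t\ge\theta_i$. This holds
for the singletons, and raising the threshold only weakens it. Suppose
$B,B'$ are joined in round $i$. By (\ref{eq:close}) and
Lemma~\ref{lm}(ii), $\rho_t(E^+\cap(B\cup B'))$ is a $t$-piece containing
$B\cup B'$ for every $t\ge\theta_i$. By Lemma~\ref{lm}(i) it is the same
set for all these $t$. So \fn{Join} returns this set, and the invariant is
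preserved. Every round after the initialization performs a join and every
join shrinks $\cR$, so there are fewer than $m_\oplus$ joins and at most
$m_\oplus$ rounds.

\smallskip
\emph{Correctness.} If $\theta_i\le t<\theta_{i+1}$, then $t\ge\tau$, so
by line~\ref{l:theta} no two members of $\cR_i$ are $t$-close.
Lemma~\ref{lm}(iii) and (\ref{eq:piece}) give
\begin{equation}
\label{eq:main}
  \cR_i=\mu(t,E^+)\qquad\text{for all real $t$ with }
  \theta_i\le t<\theta_{i+1}\enspace .
\end{equation}
This range is non-empty unless $i=0$ and $\theta_1=\tau$. The members of
$\cR_0$ avoid $E^-$, so the test in line~\ref{l:test} succeeds at the
first $i$ for which $\bigcup\cR_i$ meets $E^-$. If there is such an $i$,
then by (\ref{eq:main}) and the monotonicity of the hull, the consistent
thresholds are exactly those with $\tau\le t<\theta_i$. If $i=1$ and
$\theta_1=\tau$, there are none. Otherwise they end with the non-empty
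range $\theta_{i-1}\le t<\theta_i$, so $\cR_{i-1}$ is the required output.
If there is no such $i$, the last family $\cR_i$ avoids $E^-$ and has
$\theta_{i+1}=\infty$, so it is the required output.

\smallskip
\emph{Running time.} Store $\cR$ as a list. (If a join duplicates an
entry, treat the two copies as distinct members; the argument above is
unaffected.) With each entry $C$, store a nearest other entry $n(C)$ and
its distance $d(C)$. Initializing this takes $m_\oplus$ calls of
\fn{Singleton} and $\bigo(m_\oplus^2)$ calls of \fn{Distance}. One scan of
the list finds a closest pair, which is all that lines~\ref{l:theta}
and~\ref{l:inner} need.

When $B,B'$ are replaced by their join $J$, compute $\fn{Distance}(C,J)$
for every other entry $C$. This determines $n(J)$ and $d(J)$. Whenever
$\fn{Distance}(C,J)\le d(C)$, set $n(C)=J$ and update $d(C)$. Since
$J\supseteq B\cup B'$, this redirects every pointer to $B$ or $B'$, so all
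pointers are correct again. Each join thus costs
$\bigo(T_J+m_\oplus T_D)$. Finally, line~\ref{l:test} only concerns sets
created by a join in the current round, which adds $\bigo(m_\ominus T_M)$
per join. Summing over the joins proves the bound.
\end{proof}

\begin{remark}
\label{rem:unmarked}
Suppose \fn{Distance} never marks its output, as in \citet{SHW}. Then only
the implication ``$\Rightarrow$'' of (\ref{eq:close}) can fail. We used it
only to show that $\rho_{\theta_i}(A)$, with $A=E^+\cap(B\cup B')$, is a
$\theta_i$-piece; Lemma~\ref{lm}(i) and (\ref{eq:piece}) supply the rest
of that step. But this just says that \fn{Join} does not return $\bot$.
So the theorem holds for every run on which the unmarked algorithm is
defined. If \fn{Join} does return $\bot$, then $B,B'$ are not
$\theta_i$-close by Lemma~\ref{lm}(ii). Their distance is then unattained,
and they are the blocks of $\rho_{\theta_i}(A)$ by Lemma~\ref{lm}(iii)
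with $E=A$. This cannot happen in a space where distances between blocks
are attained, as is asserted in \citet[Proposition~5]{SHW}.
\end{remark}

\subsection{Two Illustrative Counterexamples}
\label{sec:examples}

The following examples are not used in the proof. They explain why the two
repairs are necessary.

\subsubsection*{Blockwise Convexity at a Single Threshold}

Consider $\{0,1\}^2$ with the Hamming distance and $\tau=1/2$. All
$\tau$-connected sets are singletons, so the condition of
Definition~\ref{def:blockwise} holds at $t=\tau$. Let $E^+=\{00,01,11\}$
and $E^-=\emptyset$. The first round has $\theta_1=1$ and ends with the
single block $\rho_1(E^+)=E^+$, which the algorithm returns. However,
$\rho_2(E^+)=\{0,1\}^2$ is a larger consistent hull. The condition at
$t=\tau$ alone is therefore insufficient.

It is sufficient if any two points $x,y$ are joined by a $\tau$-chain in
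$\ti(x,y)$. Indeed, let $C=\rho_t(A)$ be $t$-connected, with $A$ finite
and $t\ge\tau$. Connect the points of $A$ by $t$-chains in $C$ and refine
each step to a $\tau$-chain in its interval. This gives a finite
$\tau$-connected set $A'$ with $A\subseteq A'\subseteq C$. The argument
for Lemma~\ref{lm}(ii), which does not use blockwise convexity, shows that
$\rho_\tau(A')$ is $\tau$-connected. Hence it is convex, and
$C\subseteq\rho_\tau(A')\subseteq C$. This covers the three applications
in \citet{SHW}: the Hamming cube with $\tau=2$, and the Manhattan unit
cube and the Euclidean plane with $\tau>0$. In all three, hulls of finite
sets are also compact, so no marks occur.

\subsubsection*{Blocks at an Unattained Distance}

Let $Y=\{a,b,x_1,x_2,\dots\}$ and $X=Y\cup\{p\}$. Distinct points of $Y$
have distance $1$, except that $D(a,b)=2$. Put $D(p,a)=D(p,b)=4$ and
$D(p,x_n)=3+1/n$. For three distinct points the triangle inequality holds
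strictly, apart from the equalities $D(a,x_n)+D(x_n,b)=D(a,b)$. Thus
$\ti(a,b)=Y$ is the only interval with more than two points. Every
$2$-convex set is therefore convex, and the space is blockwise convex for
$\tau=2$. It is complete, since all non-zero distances are at least $1$.
It has a representation scheme, since there are only countably many hulls
to encode.

For $E^+=\{a,b,p\}$ and $E^-=\emptyset$, the first round ends with the
blocks $Y$ and $\{p\}$. Their distance $3$ is not attained. The unmarked
algorithm next calls $\fn{Join}(3,Y,\{p\})$ and receives $\bot$, because
$\rho_3(E^+)=X$ is not $3$-connected. With the mark, it correctly returns
the single block $X$.

\section{Concluding Remarks}
\label{sec:conclusion}

Equation~(\ref{eq:main}) describes $\mu(t,E^+)$ for every consistent $t$.
Since $|\cR_i|$ decreases with $i$, the output also has the fewest blocks
among the consistent hulls of $E^+$. Blockwise convexity enters the proof
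only in Lemma~\ref{lm}(i), and completeness is never used.

\citet[Section~7]{SHW} ask whether techniques from single linkage
clustering can improve their time bound. Theorem~\ref{thm} shows that they
can, and our implementation stores only $\bigo(m_\oplus)$ strings,
pointers, and distances. It would be interesting to know in which
geometric spaces the quadratic number of distance computations can be
reduced as well.

\end{document}
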